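# A Sharp Instrumental Inequality for Continuous Treatments in Nonlinear Additive Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines all testable implications of the instrumental variable model $Y=f(X)+U$, $U\perp\!\!\!\perp Z$, when the treatment $X$ is continuous, the instrument $Z$ takes finitely many values, $f$ is an arbitrary measurable function, and $Y$ and $U$ have exponential moments on a given interval. Validity forces the regression of $\lambda(Z)e^{\theta Y}$ on $X$ to change sign or vanish, for every centered function $\lambda$ and every $\theta$ in the interval. We express this requirement as an inequality and prove that it is necessary and sufficient for the existence of a valid model. No linearity, non-Gaussianity, completeness or first-stage equation is assumed. It follows that testability comes entirely from the tails of the error. Under a rank condition, every outcome with an exponential moment near zero has an exactly independent residual, however many values the instrument takes. With light-tailed errors, in contrast, every additive direct effect of an instrument of bounded strength is detected. We also show that independence never identifies $f$ in this model, even locally. The main tool is a purification theorem that preserves a continuum of constraints exactly.

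**Keywords:** instrumental variable; instrumental inequality; additive noise model; testability; purification

## 1. Introduction

An instrumental variable (IV) analysis is only as credible as its instrument, so it matters what the data can say against one. For a discrete treatment, Pearl's instrumental inequality [1] and its successors [2,3] can refute a candidate. For a continuous treatment, Pearl conjectured, and Gunsilius [4] proved, that validity cannot be tested without structural assumptions.

Xie et al. [5] showed that a single candidate can be refuted in a linear non-Gaussian model. Their IV-GIN condition asks that the IV residual $Y-bX$ be independent of $Z$. They named the nonlinear additive noise model as the next case to study. Guo et al. [6] carried the residual test over to that model under a completeness condition, which determines $f$ from conditional means.

Completeness is impossible when $Z$ has finitely many values and $X$ is continuous. Yet this is the situation in randomized encouragement designs and in Mendelian randomization, including the vitamin D study analyzed in [5]. There is then no distinguished residual to test, and the question becomes:

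*For which laws of $(Z,X,Y)$ is there a function $f$ such that $Y-f(X)$ is independent of $Z$?*

An instrument with $k$ values imposes $k-1$ functional equations on one unknown function. One therefore expects equality constraints on the data when $k\ge3$. We show that under a rank condition there are none, and that a one-parameter family of inequalities is the whole answer. The contributions are as follows.

1. We introduce the *tilted instrumental inequality* and prove that it is necessary and sufficient for a valid additive noise model with prescribed exponential moments (Theorem 1). The result extends to conditional instruments.
2. We show that Pearl's conjecture survives additive noise when the tail rate of the error is unspecified, and we find the best tail rate compatible with the data (Corollary 1).
3. We show that light tails make the exclusion restriction testable with one instrument of bounded strength (Proposition 2), and we give a finite-sample test.
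4. We prove that $f$ is never locally identified and that, under the rank condition, independence gives the same bounds on average effects as mean independence (Theorem 3).

## 2. Related Work

### 2.1. Instrumental Variable Models

For continuous treatments, the linear theory includes the tetrad tests of Silva and Shimizu [7], the IV-GIN condition [5], and the cumulant test of Delbianco [8]. Chu et al. [9] studied nonlinear additive models with exogeneity taken as given. The closest results are those of Guo et al. for one instrument [6] and for sets of instruments [10]. Both assume completeness. Their nonlinear sufficiency results also assume a non-degeneracy condition on the invalid model. We ask instead whether *some* valid model generates the observed law, which is what determines whether the law can be refuted.

A second literature replaces the mean restriction of Newey and Powell [11] by full independence, in order to learn $f$ from a discrete instrument. Dunker et al. [12] and Centorrino et al. [13] study identification, chiefly through the linearized equation. Loh [14] gives a sufficient condition for identification and shows that it is generic under further assumptions. Saengkyongam et al. [15] estimate $f$ by minimizing a dependence measure. Theorem 3 shows that, in our setting, identification must come from restrictions on $f$ or on the first stage, such as the monotone first stage of [16,17].

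### 2.2. Purification and Positive Convolutions

Dvoretzky, Wald and Wolfowitz [18] showed that a randomized rule on an atomless space can be replaced by a deterministic one while finitely many expectations are preserved. With infinitely many expectations this fails in general [19]. Theorem 2 proves it for the infinite family that expresses independence. Its iteration is in the spirit of Nash's convex integration [20].

The idea of making a signed measure positive by convolution appears in Ruzsa and Székely [21] and in work on stochastic dominance under independent noise [22,23]. Einsiedler et al. [24] treat a related problem for modules of polynomials. Lemma A3 and the proof of Proposition 1 adapt these ideas.

## 3. Preliminaries

### 3.1. Notation

Throughout, $I$ is an open interval containing $0$, possibly $\mathbb R$. A *window* is a compact subinterval of $I$ with $0$ in its interior. We write $J\Subset K$ if $J$ lies in the interior of $K$. A random variable $V$ *has moments on* $K$ if $\mathbb E e^{\theta V}<\infty$ for all $\theta\in K$. A function is *simple* if it is measurable and takes finitely many values. A *contrast* is a real function $\lambda$ with $\mathbb E\lambda(Z)=0$.

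### 3.2. Instrumental Variable Model

**Definition 1** (Valid additive noise model). *Let $\mathcal F_I$ be the set of measurable functions $f$ such that $U=Y-f(X)$ is independent of $Z$ and has moments on $I$.*

If $f\in\mathcal F_I$, sampling $X$ from its conditional law given $(Z,U)$ produces a structural model
$$X=h(Z,U,\varepsilon_X),\qquad Y=f(X)+U,$$
with $Z,U,\varepsilon_X$ independent. This model generates the observed law, and in it $Z$ is exogenous and has no direct effect on $Y$. Conversely, every such model whose error has moments on $I$ gives an element of $\mathcal F_I$. As in [1,4], the first stage is unrestricted. The choice $I=\mathbb R$ covers bounded, Gaussian and sub-Gaussian errors.

### 3.3. Problem Setup

The following is assumed unless stated otherwise.

**Assumption 1.** *$Z$ takes $k<\infty$ values, each with positive probability. The law of $X\in\mathbb R^d$ has no atoms. The real outcome $Y$ has moments on $I$.*

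We say that $Z$ has *full rank* if the $k$ laws of $X$ given $Z=z$ are linearly independent. For binary $Z$ this means that $X$ and $Z$ are dependent. Full rank is assumed only where stated.

Our problem is to decide from the law of $(Z,X,Y)$ whether $\mathcal F_I$ is empty.

## 4. Necessary and Sufficient Condition for an Instrumental Variable

We begin with an example, then state the condition, and then describe the two steps behind its sufficiency. Proofs are in Appendix A.

### 4.1. A Motivating Example

Let $Z$ be a fair bit. Let $X\in[0,1]$ have density $p_0(x)=\frac32-x$ given $Z=0$ and $p_1(x)=\frac12+x$ given $Z=1$. Put $Y=Z+\varepsilon$, with $\varepsilon$ standard normal and independent of $(Z,X)$. Thus $Z$ acts directly on $Y$.

Suppose nevertheless that $U=Y-f(X)$ is independent of $Z$ and that $\mathbb Ee^{\theta U}<\infty$. Equating $\mathbb E[e^{\theta U}\mid Z=z]$ for $z=0,1$ gives
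$$\int_0^1 e^{-\theta f(x)}\,\{e^\theta p_1(x)-p_0(x)\}\,dx=0.$$
The unknown factor is positive, so the expression in braces must change sign. Since $p_1/p_0$ ranges over $[\frac13,3]$, this happens exactly when $|\theta|<\log3$. All valid models with light-tailed errors are therefore refuted, without estimating $f$.

No linear $f$ works with any error distribution, because the two conditional laws of $X$ have opposite, nonzero third cumulants. Even so, Theorem 1 gives a nonlinear $f$ whose residual is exactly independent of $Z$ and has moments on $(-\log3,\log3)$.

### 4.2. The Tilted Instrumental Inequality

For a contrast $\lambda$, define the observable regression
$$G_\lambda(\theta)=\mathbb E[\lambda(Z)e^{\theta Y}\mid X].$$
If $f\in\mathcal F_I$ and $\theta\in I$, then
$$\mathbb E[G_\lambda(\theta)e^{-\theta f(X)}]=\mathbb E[\lambda(Z)e^{\theta U}]=0.\tag{1}$$
Hence $G_\lambda(\theta)$ vanishes or takes both signs. This much also holds for continuous instruments and bounded contrasts. To measure the failure of sign change, put
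$$\kappa_0(\theta)=\sup_\lambda\frac{|\mathbb E\,G_\lambda(\theta)|}{\mathbb E\,|G_\lambda(\theta)|},\qquad
\kappa(\theta)=\lim_{\theta'\to\theta,\ \theta'\ne\theta}\kappa_0(\theta'),\tag{2}$$
with $0/0=0$. For a binary instrument with densities,
$$\kappa_0(\theta)=\frac{|\int(m_1-m_0)\,dx|}{\int|m_1-m_0|\,dx},\qquad m_z(x)=\int e^{\theta y}p(x,y\mid z)\,dy.$$

**Lemma 1.** *The limit in (2) exists, $\kappa$ is continuous on $I$, and $\kappa_0\le\kappa\le1$. The two functions agree outside a discrete subset of $I$. If $Z$ has full rank, then $\kappa(0)=0$.*

**Definition 2.** *The law of $(Z,X,Y)$ satisfies the **tilted instrumental inequality** on $I$ if*
$$\kappa(0)=0\qquad\text{and}\qquad\kappa(\theta)<1\quad\text{for all }\theta\in I.\tag{3}$$

**Theorem 1** (Necessary and Sufficient Condition for IV). *Under Assumption 1, there is a measurable $f$ such that $Y-f(X)$ is independent of $Z$ and has moments on $I$ if and only if the tilted instrumental inequality holds on $I$.*

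A law satisfying (3) thus belongs to the null hypothesis. No valid test, at any sample size, can reject it with probability above the level.

The requirement $\kappa(0)=0$ matters only without full rank. It then contains the usual overidentifying restriction that $\mathbb E[\lambda(Z)\mid X]=0$ implies $\mathbb E[\lambda(Z)Y]=0$.

### 4.3. Randomized Solutions and Their Purification

A *shift* is a real random variable $T=\tau(X,\xi)$, where $\xi$ is uniform on $[0,1]$ and independent of $(Z,X,Y)$. Its conditional law given $X$ can be any Markov kernel. We call $T$ a *solution on $K$* if $Y+T$ is independent of $Z$ and has moments on $K$. The shifts we ultimately want are the deterministic ones, $T=-f(X)$.

Independence is linear in the kernel of $T$, and the first step exploits this.

**Proposition 1.** *Assume (3). For every window $L$ there is a solution $T$ on $L$ whose conditional law given $X$ takes finitely many values. If $Z$ has full rank and $h$ is a simple function with $\mathbb E[Y-h(X)\mid Z]$ constant, then $T$ can be chosen with $\mathbb E[T\mid X]=-h(X)$.*

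The second step removes the randomization. A *test function* is a bounded Borel function $\varphi(x,t)$ that is Lipschitz in $t$, uniformly in $x$.

**Theorem 2** (Exact Purification). *Assume (3). Let $J\Subset K$ be windows, $T$ a solution on $K$, $\Phi$ a finite set of test functions, and $\epsilon>0$. Then there is $f\in\mathcal F_I$ such that*
$$|\mathbb E\varphi(X,-f(X))-\mathbb E\varphi(X,T)|\le\epsilon\quad(\varphi\in\Phi),$$
$$\mathbb Ee^{\theta(Y-f(X))}\le\mathbb Ee^{\theta(Y+T)}+\epsilon\quad(\theta\in J).$$

Approximate purification is easy, but the approximations oscillate and need not converge. The proof repairs each approximation into an exact solution by adding very little randomness, and then purifies again. The resulting functions converge almost surely.

## 5. Testability and Identification in Terms of the Tilted Inequality

### 5.1. Errors with an Unspecified Tail Rate

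Theorem 1 and Lemma 1 immediately give the following.

**Corollary 1.** *Suppose that $Z$ has full rank. Let $I^*$ be the connected component of $0$ in $\{\theta\in I:\kappa(\theta)<1\}$. Then $I^*$ is an open interval and $\mathcal F_{I^*}\neq\varnothing$. It is the largest open subinterval of $I$ around $0$ with this property.*

So additivity and independence alone cannot be refuted. The candidate may be confounded, may act directly on $Y$, and may take any finite number of values. Some residual $Y-f(X)$ is still exactly independent of it, and $f(X)$ has finite moments of all orders.

### 5.2. The Exclusion Restriction

A direct edge $Z\to Y$ is invisible to the IV-GIN condition [5, Section 5.2.2]. The tilted inequality can detect it.

**Proposition 2.** *Let $Y=f_0(X)+\beta(Z)+U_0$ with $U_0\perp\!\!\!\perp Z$, where $Y$ and $U_0$ have moments on $\mathbb R$. Suppose that the instrument has bounded strength: for some $\Gamma<\infty$, all $z,z'$ and all Borel sets $B$,*
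$$\mathbb P(X\in B\mid Z=z,U_0)\le\Gamma\,\mathbb P(X\in B\mid Z=z',U_0).$$
*Then (3) holds on $\mathbb R$ if and only if $\beta$ is constant. If $\delta=\max\beta-\min\beta>0$, then $\kappa(\theta)=1$ whenever $|\theta|>(\log\Gamma)/\delta$.*

**Example 1.** Let $Z$ be a fair bit, $X=\alpha Z+\varepsilon_X$ and $Y=\delta Z+\varepsilon_Y$, where $\alpha,\delta>0$. Take independent noises, with $\varepsilon_X$ standard Laplace and $\varepsilon_Y$ normal. The IV-GIN condition holds, with residual $\varepsilon_Y-(\delta/\alpha)\varepsilon_X$. The likelihood ratio of $X$ ranges over $[e^{-\alpha},e^\alpha]$, so $I^*=(-\alpha/\delta,\alpha/\delta)$. This is exactly the interval on which the linear residual has moments. No nonlinear model can hide the direct effect with a better tail rate.

### 5.3. Conditional Instruments

**Corollary 2.** *Let $W$ be a random vector of covariates. Suppose that, for almost every $w$, the law $P_w$ of $(Z,X,Y)$ given $W=w$ satisfies Assumption 1. Then the following are equivalent.*

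1. *There is a Borel $f$ such that $U=Y-f(X,W)$ satisfies $U\perp\!\!\!\perp Z\mid W$ and $\mathbb E[e^{\theta U}\mid W]<\infty$ almost surely for all $\theta\in I$.*
2. *$P_w$ satisfies (3) for almost every $w$.*

### 5.4. What a Valid Instrument Identifies

Let $\mathcal M$ be the set of $h\in L^1(P_X)$ for which $\mathbb E[Y-h(X)\mid Z]$ is constant. This is the identified set under mean independence, and it contains $\mathcal F_I$.

**Theorem 3.** *Suppose that $\mathcal F_I\ne\varnothing$.*

1. *For every $f_0\in\mathcal F_I$ there are $f_n\in\mathcal F_I$, with $f_n-f_0$ not almost surely constant, such that $f_n\to f_0$ in $L^p(P_X)$ for every $p<\infty$.*
2. *If $Z$ has full rank, then $\mathcal F_I$ is dense in $\mathcal M$ for the weak topology of $L^1(P_X)$.*

Consider an average effect $\mathbb E[\psi(X)f(X)]$, with $\psi$ bounded and centered, under full rank. If $\psi(X)=\mathbb E[\lambda(Z)\mid X]$ for a contrast $\lambda$, the effect equals $\mathbb E[\lambda(Z)Y]$. Otherwise it takes every real value on $\mathcal M$, so its values on $\mathcal F_I$ are dense in $\mathbb R$. Full independence therefore improves no bound on such an effect.

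## 6. Algorithm for Refuting a Candidate IV

The inequality can be tested without solving an inverse problem. Suppose that $|Y|\le y_0$ and that the law of $Z$ is known, as in a randomized design. Fix $m$ pairs $(\lambda,\theta)$ with $|\lambda|\le1$ and $\theta\in I$. Suppose that each corresponding $G_\lambda(\theta)$ is a $\Lambda$-Lipschitz function of $X$. This assumption concerns the observed law, not $f$.

**Algorithm 1** (Tilted sign test)

*Input:* an i.i.d. sample, a level $\alpha$, and a finite partition of the support of $X$ into cells of positive probability and diameter at most $\delta$.

1. Count the observations $n_j$ in each cell $j$. If a cell is empty, do not reject.
2. For each pair $(\lambda,\theta)$, compute the average $\bar G_j$ of $\lambda(Z)e^{\theta Y}$ in each cell.
3. Reject if, for some pair, $\bar G_j>\Lambda\delta+e^{|\theta|y_0}\sqrt{2\log(m/\alpha)/n_j}$ in every cell.

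**Proposition 3.** *If $\mathcal F_I\neq\varnothing$, Algorithm 1 rejects with probability at most $\alpha$. If $\inf G_\lambda(\theta)>\Lambda\delta$ for one of the pairs, its rejection probability tends to one.*

## 7. Discussion

We now show that three features of Theorem 1 cannot be dropped.

*Can $f$ be taken continuous?* Not in general. Let $Y=Z\in\{0,1\}$, and let $X\in[0,1]$ have density $2x$ given $Z=1$ and $2(1-x)$ given $Z=0$. The likelihood ratio takes every positive value, so (3) holds on $\mathbb R$. For bounded $f$, however, the essential supremum of $Y-f(X)$ is larger by one when $Z=1$. Thus (3) remains necessary for continuous $f$, but continuity adds further implications.

*Is the exponential moment of $Y$ needed?* Yes, even if all polynomial moments exist. Enumerate the dyadic subintervals of $[0,1]$ as $A_1,A_2,\dots$. Choose real even Schwartz functions $\psi_0,\psi_1,\dots$ whose Fourier transforms have disjoint supports and equal one at $s_0=0$ and at points $s_n\in(1,2)$, respectively. Put
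$$u(x,y)=(2x-1)\psi_0(y)+\sum_{n\ge1}\epsilon_n1_{A_n}(x)\psi_n(y),\qquad 0\le x\le1,$$
with $\epsilon_n>0$ so small that all moments of $|u|$ are finite. The integral of $u$ is zero. Use its normalized positive and negative parts as the laws of $(X,Y)$ given $Z=1$ and $Z=0$. The instrument has full rank.

If $Y-f(X)\perp\!\!\!\perp Z$, comparing characteristic functions at $s_n$ gives $\int_{A_n}e^{-is_nf(x)}dx=0$ for every $n\geq1$. This is impossible along dyadic intervals shrinking to a point of approximate continuity of $f$.

*Must the instrument be finite-valued?* Yes. Let $Z,\varepsilon$ be standard normal and $\zeta$ a fair sign, all independent. Put $X=Z+\varepsilon$ and $Y=\zeta\tanh Z$. Completeness of the normal location family forces any $f\in\mathcal F_I$ to be constant. Since $Y$ depends on $Z$, the set $\mathcal F_I$ is empty for every $I$. Yet every finite discretization of $Z$ has full rank, and so admits a valid model by Corollary 1.

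## 8. Conclusions and Further Work

For a finite-valued instrument and a continuous treatment, the tilted instrumental inequality is the complete observable content of the additive noise model with exponential moments. The table places it among the existing residual conditions.

| Condition | Treatment effect | What determines $f$ | Conclusion |
|---|---|---|---|
| IV-GIN [5] | Linear | Covariance ratio | Necessary |
| Auxiliary-based test [6] | Nonlinear | Completeness | Necessary; sufficient under non-degeneracy |
| Tilted inequality | Any measurable function | Not required | Necessary and sufficient for a valid model to exist |

Two problems remain open. One is to find the complete implications when $f$ is continuous or has prescribed smoothness. The other is to treat vector outcomes, for which the one-variable complex analysis used below is unavailable.

## Appendix A. Proofs

For a measure or density $\nu$, write $\hat\nu(\theta)=\int e^{\theta t}\nu(dt)$. For an interval $K$, let $S(K)$ be the open vertical strip over its interior. For a window $K$, let $\mathcal H(K)$ be the algebra of bounded analytic functions on $S(K)$ that are real on the real axis. A sequence converges *boundedly* if it is uniformly bounded and converges pointwise.

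### A.1. Proofs of Lemma 1 and of Necessity in Theorem 1

The map $\theta\mapsto G_\lambda(\theta)$ is analytic from $S(I)$ to complex $L^1(P_X)$, and is bounded on $S(K)$ for every window $K$. For real $\theta$, let $V(\theta)$ be the real vector space of all $G_\lambda(\theta)$, and let $r=\max_{\theta\in I}\dim V(\theta)$.

Choose $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_r)^{\mathsf T}$ so that the functions $G_i=G_{\lambda_i}$ are linearly independent at some point of $I$. Indicators separate the points of $L^1$, so there are Borel sets $C_1,\dots,C_r$ such that
$$M_{ij}(\theta)=\mathbb E[\lambda_i(Z)e^{\theta Y}1_{C_j}(X)],\qquad D=\det M\not\equiv0.\tag{A1}$$
These objects are fixed from now on. If $r=0$, the matrices are empty and $D=1$.

**Lemma A1.**

*(a) If $Y+T$ has moments on a window $K$ and $\mathbb E[\boldsymbol\lambda(Z)e^{\theta(Y+T)}]=0$ on $K$, then the shift $T$ is a solution on $K$.*

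*(b) For every window $K$ there are analytic maps $F_1,\dots,F_r:S(I)\to L^1(P_X)$, real on $I$ and bounded on strips over windows, with the following property. At every $\theta\in K$ they are linearly independent and their span contains $V(\theta)$.*

**Proof.** (a) If $D(\theta)\ne0$, the $G_i(\theta)$ span $V(\theta)$. Since
$$\mathbb E[\lambda(Z)e^{\theta(Y+T)}]=\mathbb E\big[G_\lambda(\theta)\,\mathbb E[e^{\theta T}\mid X]\big],$$
the left side vanishes for every contrast and all but finitely many $\theta\in K$. So the conditional moment generating functions of $Y+T$ given $Z$ agree.

(b) Start with $F_i=G_i$. If $\sum c_iF_i(\theta_0)=0$ for some $\theta_0\in K$ and real $c$ with $c_l=1$, replace $F_l$ by
$$\frac{\sum_i c_iF_i(\theta)}{\theta-\theta_0}.\tag{A2}$$
This preserves analyticity and boundedness, and divides $\det(\mathbb E[1_{C_j}F_i])$ by $\theta-\theta_0$. As $D$ has finitely many zeros in $K$, counted with multiplicity, the process stops. The final $F_i$ are independent throughout $K$ and span $V(\theta)$ wherever $D(\theta)\neq0$. The inclusion at the remaining points follows by continuity. ∎

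**Proof of Lemma 1.** The function
$$\theta\longmapsto\max_{|c|=1}\frac{|\mathbb E\sum c_iF_i(\theta)|}{\mathbb E|\sum c_iF_i(\theta)|},\tag{A3}$$
read as zero when $r=0$, is continuous on $K$. It dominates $\kappa_0$, and equals it whenever $\dim V(\theta)=r$, in particular off the zeros of $D$. Since $K$ is arbitrary, the limit $\kappa$ exists and equals (A3). Under full rank, $\lambda\mapsto G_\lambda(0)$ is injective. Then $\dim V(0)=k-1=r$, and $\kappa(0)=\kappa_0(0)=0$. ∎

**Proof of necessity.** Let $f\in\mathcal F_I$. The maps
$$\tilde G_i(\theta)=\mathbb E[\lambda_i(Z)e^{\theta U}\mid X]=e^{-\theta f(X)}G_i(\theta)$$
are analytic into $L^1$ and have mean zero. Apply to them the same operations (A2) as to the $G_i$.

Inductively, $\tilde F_i(\theta)=e^{-\theta f(X)}F_i(\theta)$. Indeed, this identity makes the next numerator vanish at $\theta_0$, so the division is legitimate. The identity persists for $\theta\ne\theta_0$, and at $\theta_0$ by passing to almost surely convergent subsequences. The means remain zero by continuity.

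Thus every nonzero $F=\sum c_iF_i(\theta)$ satisfies $\mathbb E[e^{-\theta f(X)}F]=0$, and so takes both signs. The maximum in (A3) is therefore less than one. At $\theta=0$ we get $\mathbb EF=0$, so $\kappa(0)=0$. ∎

### A.2. Four Auxiliary Lemmas

We use two kinds of density $\rho$. One is the standard normal density. The other is
$$\rho=(1-\eta)\gamma_\eta+\eta\ell,\qquad \ell(t)=\frac{|a|b}{b-a}\min(e^{-at},e^{-bt}),\tag{A4}$$
where $a<0<b$, $0<\eta<1$, and $\gamma_\eta$ is the $N(0,\eta)$ density. Here $\hat\ell(\theta)=ab/((\theta-a)(\theta-b))$, and $\rho/\ell$ is bounded above and away from zero.

For $H\in\mathcal H(K)$, define
$$\rho_H(t)=\frac1{2\pi}\int_{\mathbb R}(H\hat\rho)(\sigma+is)\,e^{-(\sigma+is)t}\,ds,$$
where $\sigma$ is interior to $K$, and also lies in $(a,b)$ in case (A4). By Cauchy's theorem, $\rho_H$ does not depend on $\sigma$. It is real and continuous, it is linear in $H$, and $\rho_1=\rho$. Moreover,
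$$|\rho_H(t)|\le\frac{e^{-\sigma t}}{2\pi}\int|H\hat\rho|(\sigma+is)\,ds.\tag{A5}$$
Using (A5) on both sides of a given $\sigma$, Fourier inversion gives $\widehat{\rho_H}=H\hat\rho$ on this range of $\sigma$.

**Lemma A2** (Domination). *Let $\rho$ be as in (A4), and let $[a,b]\Subset K$. For $H\in\mathcal H(K)$, the quantity $\sup_t|\rho_H(t)|/\rho(t)$ is finite. It tends to zero along any sequence $H_n\to0$ boundedly.*

**Proof.** For $t\ge0$, move the contour to $\operatorname{Re}\theta=b'$, where $b'>b$ is interior to $K$. The pole at $b$ contributes $\eta H(b)\ell(t)$. The remaining integral is at most $e^{-b't}\int|H\hat\rho|(b'+is)\,ds$, where $\hat\rho$ is continued meromorphically and is $O(s^{-2})$. Treat $t\le0$ in the same way, using the pole at $a$. Both claims follow from $\rho\ge\eta\ell$ and dominated convergence. ∎

**Lemma A3** (Common positive multiplier). *Let $K\Subset K'$ be windows. Let $H_1,\dots,H_m\in\mathcal H(K')$ be positive on $K$, with $H_j(0)=1$. Then there are probability densities $\pi,\nu_1,\dots,\nu_m$ whose transforms are finite on the interior of $K$ and satisfy $\hat\nu_j=H_j\hat\pi$ there.*

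**Proof.** Write $K=[a,b]$ and let $\rho$ be standard normal. Put $\omega_n(t)=n\log(e^{at/n}+e^{bt/n})$. Then $\omega_n'\in(a,b)$ and $0\le\omega_n''\le(b-a)^2/(4n)$. With $\theta=\omega_n'(t)$, Taylor's formula gives
$$\theta y-\frac{(b-a)^2y^2}{8n}\le\omega_n(t)-\omega_n(t-y)\le\theta y.$$
Consequently,
$$\Big|e^{\omega_n(t)}(\rho_{H_j}*e^{-\omega_n})(t)-H_j(\theta)e^{\theta^2/2}\Big|
\le\int|\rho_{H_j}(y)|(e^{ay}+e^{by})\big(1-e^{-(b-a)^2y^2/(8n)}\big)dy.$$
The right side does not depend on $t$, and tends to zero by (A5) and dominated convergence. For large $n$, all the functions $\rho_{H_j}*e^{-\omega_n}$ are therefore positive. Also $e^{-\omega_n(t)}\le\min(e^{-at},e^{-bt})$. Divide these functions, and $\rho*e^{-\omega_n}$, by $\int e^{-\omega_n}$ to obtain the $\nu_j$ and $\pi$. ∎

The next lemma allows division by $D$, at the cost of a multiplier close to one and finitely many vanishing conditions.

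**Lemma A4** (Approximate division). *For every window $K$ there are $\Delta_n\in\mathcal H(K)$ and nonzero real polynomials $p_n$, with all zeros in $S(I)$, such that:*

1. *$\Delta_n(0)=1$, and $\Delta_n\to1$ boundedly;*
2. *$p_n\Delta_n/D$ belongs to $\mathcal H(K)$ and vanishes at $0$.*

**Proof.** Choose a window $K'=[c-w/2,c+w/2]$ and $w'<w$ with $K\subset(c-w'/2,c+w'/2)$. The map $\phi(\theta)=\tan(\pi(\theta-c)/(2w))$ takes $S(K')$ conformally onto the unit disc. From
$$1-|\tan(u+iv)|^2=\frac{2\cos2u}{\cosh2v+\cos2u}$$
we get $1-|\phi(\theta)|\ge c_1e^{-\pi|\operatorname{Im}\theta|/w}$ on $S(K)$, with $c_1>0$.

Riesz's theorem [25, Chapter 2] writes a nonzero bounded analytic function on the disc as a Blaschke product times a bounded function without zeros. Transporting it by $\phi$ gives $D=\mathcal B D_0$ on $S(K')$. Harnack's inequality, applied to $\log(\|D_0\|_\infty/|D_0|)$, yields
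$$|1/D_0(\theta)|\le\exp\big(Ce^{\pi|\operatorname{Im}\theta|/w}\big)\qquad\text{on }S(K).$$
Let $O_n(\theta)=\exp\{-n^{-1}\cos(\pi(\theta-c)/w')\}$. On $S(K)$, for some $c_2>0$,
$$|O_n(\theta)|\le\exp\big(-c_2n^{-1}e^{\pi|\operatorname{Im}\theta|/w'}\big).$$
Since $w'<w$, the function $O_n/D_0$ decays faster than any power of $|\theta|$ there. Also $O_n\to1$ boundedly.

Let $\mathcal B_n$ be the finite Blaschke product over the zeros $\zeta$ of $D$ with $|\phi(\zeta)|\le1-1/n$. Let $q_n$ be the monic polynomial with the same zeros. These zeros are symmetric under conjugation, so $q_n$ and $\mathcal B/\mathcal B_n$ are real on the real axis. Moreover $\mathcal B/\mathcal B_n\to1$ boundedly, and $q_n/\mathcal B_n$ is analytic with polynomial growth on $S(K)$.

For large $n$, let $\Delta_n$ be $O_n\mathcal B/\mathcal B_n$ divided by its value at $0$, and let $p_n(\theta)=\theta q_n(\theta)$. Then $p_n\Delta_n/D$ is a constant multiple of $\theta\,(q_n/\mathcal B_n)(O_n/D_0)$, which is bounded and vanishes at $0$. ∎

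The last lemma is a form of the theorem of [18]. We include its short proof.

**Lemma A5** (Finite purification). *Let $T$ be a shift and $\varphi$ a Borel function with values in $\mathbb R^n$, such that $\mathbb E|\varphi(X,T)|<\infty$. Then there is a measurable $g$ such that $\varphi(X,g(X))$ is integrable and has mean $\mathbb E\varphi(X,T)$.*

**Proof.** Let $\mathcal C$ be the set of means attained by such functions $g$. Given $g_1,g_2$ and $\alpha\in[0,1]$, put $u=\varphi(X,g_1(X))-\varphi(X,g_2(X))$. As $P_X$ has no atoms, Lyapunov's convexity theorem gives a set $B$ with $\mathbb E[u1_B(X)]=\alpha\mathbb Eu$. Using $g_1$ on $B$ and $g_2$ elsewhere shows that $\mathcal C$ is convex.

Write $T=\tau(X,\xi)$. By Fubini's theorem, $\mathbb E[\varphi(X,T)\mid\xi]\in\mathcal C$ almost surely. The mean of an integrable random vector with values in a convex subset of $\mathbb R^n$ belongs to that subset. ∎

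### A.3. Proof of Proposition 1

Choose a window $K$ with $L\Subset K$, and take the $F_i$ of Lemma A1 for $K$.

*Reduction to finitely many cells.* The functions $F=\sum c_iF_i(\theta)$, with $|c|=1$ and $\theta\in K$, form a compact subset of $L^1$. By (3) and (A3), they satisfy $\mathbb E|F|-|\mathbb EF|\ge\delta$ for some $\delta>0$.

Take a finite $\delta/4$-net of simple functions and a finite partition $B_1,\dots,B_m$ on whose cells they are all constant. Conditional expectation on this partition moves each $F$ by at most $\delta/2$ in $L^1$. Hence $\sum_j|\mathbb E[1_{B_j}F]|>|\mathbb EF|$.

Set $A_{ij}(\theta)=\mathbb E[1_{B_j}F_i(\theta)]$. For $\theta\in K$ and $c\neq0$, the vector $c^{\mathsf T}A(\theta)$ has entries of both signs. In particular, $A(\theta)$ has rank $r$.

*A positive analytic vector in the kernel.* Stiemke's alternative says that a real matrix has a strictly positive vector in its kernel unless its row space contains a nonzero nonnegative vector. So for each $\theta_0\in K$ there is $w_{\theta_0}>0$ with $A(\theta_0)w_{\theta_0}=0$. Since $\kappa(0)=0$, we may take $w_0=\mathbf1$.

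The projection $\Pi=\mathrm{Id}-A^{\mathsf T}(AA^{\mathsf T})^{-1}A$ onto the kernel is continuous on $K$, so $\Pi(\theta)w_{\theta_0}>0$ near $\theta_0$. A partition of unity gives a continuous $w>0$ on $K$ with $Aw=0$ and $w(0)=\mathbf1$.

Approximate $w$ uniformly by a vector $q$ of real polynomials in $e^\theta$, with $q(0)=\mathbf1$, so closely that $\Pi q>0$ on $K$. The vector $q'(0)$ can be prescribed freely: first approximate $w$ by a $C^1$ function with the desired value and derivative at $0$, and then approximate that function in $C^1$. Put
$$H(\theta)=\frac{\det(AA^{\mathsf T})(\theta)}{\det(AA^{\mathsf T})(0)}\,\Pi(\theta)q(\theta).$$
By the adjugate formula, the entries of $H$ are polynomials in $e^\theta$ and the entries of $A$. They therefore belong to $\mathcal H(K')$ for every window $K'$. Also $AH=0$, $H(0)=\mathbf1$, and $H>0$ on $K$.

*The shift.* Take $\pi$ and the $\nu_j$ from Lemma A3, and give $T$ the conditional density $\nu_j$ when $X\in B_j$. Then $Y+T$ has moments on $L$. Since $G_i(\theta)$ lies in the span of the $F_l(\theta)$,
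$$\mathbb E[\lambda_i(Z)e^{\theta(Y+T)}]=\hat\pi(\theta)\sum_j\mathbb E[1_{B_j}G_i(\theta)]H_j(\theta)=0\qquad(\theta\in L).$$
By Lemma A1(a), $T$ is a solution.

*Prescribed means.* Assume full rank. Refine the partition so that $h=h_j$ on $B_j$, and choose $q_j'(0)=-h_j$. Uniformly over bounded sets of contrasts,
$$\sum_j\mathbb E[1_{B_j}G_\lambda(\theta)]\,q_j(\theta)=\theta\,\mathbb E[\lambda(Z)(Y-h(X))]+O(\theta^2)=O(\theta^2).$$
For $\theta$ near $0$, each $F_i(\theta)$ equals $G_\lambda(\theta)$ for a contrast $\lambda$ that stays bounded, because $\lambda\mapsto G_\lambda(0)$ is injective. Thus $Aq=O(\theta^2)$ and $\Pi q=q+O(\theta^2)$. The mean of $\nu_j$ is $(H_j\hat\pi)'(0)=-h_j+c$, with $c$ independent of $j$. Replace $T$ by $T-c$. ∎

### A.4. The Correction Step

Write $\langle t\rangle=\min(|t|,1)$.

**Lemma A6.** *Assume (3). Let $J\Subset K\subset L$ be windows, $T$ a solution on $K$, $\Phi$ a finite set of test functions, and $\epsilon>0$. Then there are a simple function $g$ and a solution $T'$ on $L$ such that:*

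1. *$\mathbb E\langle T'-g(X)\rangle\le\epsilon$;*
2. *$|\mathbb E\varphi(X,T')-\mathbb E\varphi(X,T)|\le\epsilon$ for $\varphi\in\Phi$;*
3. *$|\mathbb Ee^{\theta(Y+T')}-\mathbb Ee^{\theta(Y+T)}|\le\epsilon$ for $\theta\in J$.*

**Proof.** *Step 1: a small noise adapted to $D$.* Choose windows $L\Subset[a,b]\Subset L'$. Let $\rho$ be given by (A4), with $\eta$ to be fixed in Step 6.

Apply Lemma A4 on $L'$, and then Lemma A2 to $\Delta_n-1$. This gives $\Delta=\Delta_n$ and $p=p_n$ with $|\rho_\Delta-\rho|\le\eta\rho$. Hence $\mu=\rho_\Delta$ is a probability density with $\hat\mu=\Delta\hat\rho$, and
$$\int\langle t\rangle\mu(t)\,dt+\sup_{J}|\hat\mu-1|\longrightarrow0\qquad\text{as }\eta\to0.\tag{A6}$$
Shrink $K$ slightly, keeping $J\Subset K$, so that no zero of $p$ lies on the boundary of $S(K)$. Until Step 6, limits are taken as $N\to\infty$ with $\eta,\Delta,p$ fixed.

*Step 2: approximate purification.* Take a dense sequence in $K$ beginning with its endpoints. For $N\ge2$, apply Lemma A5 to the functions in $\Phi$ and to
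$$(x,t)\longmapsto e^{\theta t}\,\mathbb E[1_{\{Z=z\}}e^{\theta Y}\mid X=x],$$
for all $z$ and the first $N$ points $\theta$ of the sequence. Approximate the resulting function by simple functions lying between it and zero. Dominated convergence gives a simple $g_N$ that matches all these expectations within $1/N$.

The functions $\mathbb E[1_{\{Z=z\}}e^{\theta(Y+g_N(X))}]$ are analytic on $S(I)$ and uniformly bounded on $S(K)$. By Vitali's theorem, they converge locally uniformly on $S(K)$ to the corresponding functions for $T$. Since $T$ is a solution,
$$e_N(\theta):=\mathbb E[\boldsymbol\lambda(Z)e^{\theta(Y+g_N(X))}]\longrightarrow0\quad\text{boundedly on }S(K).$$

*Step 3: making the error divisible by $p$.* For an analytic vector function $u$, let $\operatorname{jet}(u)$ list the derivatives $u^{(i)}(\zeta)$ at the zeros $\zeta$ of $p$ in $S(K)$, for $i$ below the multiplicity of $\zeta$. Let $\mathcal J$ be the finite-dimensional real span of the jets of the functions
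$$u_{B,t}(\theta)=(e^{\theta t}-1)\,\mathbb E[\boldsymbol\lambda(Z)e^{\theta Y}1_B(X)],\qquad B\text{ Borel},\ t\in\mathbb R.$$
Because the $g_N$ are simple, $\operatorname{jet}(e_N-e_{N'})\in\mathcal J$. Letting $N'\to\infty$ shows that $\operatorname{jet}(e_N)\in\mathcal J$.

Fix a basis of $\mathcal J$ of the form $\operatorname{jet}(u_{B_l,t_l})$. The real coordinates $\alpha_{N,l}$ of $\operatorname{jet}(e_N)$ in this basis tend to zero. Define
$$P_{N,x}(\theta)=e^{\theta g_N(x)}-\sum_l\alpha_{N,l}1_{B_l}(x)(e^{\theta t_l}-1),$$
so that $P_{N,x}(0)=1$.

For the zeros $\zeta$ of $p$ outside $S(K)$, repeated according to multiplicity, put
$$\chi_N(\theta)=\prod_\zeta\big(1-e^{s_{N,\zeta}(\theta-\operatorname{Re}\zeta)}\big).$$
Here $s_{N,\zeta}$ is real, with $s_{N,\zeta}\operatorname{Im}\zeta\in2\pi\mathbb Z$. It is positive if $\zeta$ lies to the right of the strip and negative otherwise. Each factor vanishes at its $\zeta$, and has modulus at most two on $S(K)$. Choose the $|s_{N,\zeta}|$ so large that
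$$|(\chi_N-1)P_{N,x}|\le1/N\quad\text{on }S(K),\text{ for all }x.\tag{A7}$$

Now set
$$\tilde e_N=\chi_N\,\mathbb E[\boldsymbol\lambda(Z)e^{\theta Y}P_{N,X}]=\chi_N\Big(e_N-\sum_l\alpha_{N,l}u_{B_l,t_l}\Big).$$
This function vanishes at every zero of $p$, with the required multiplicity. So the entries of $\tilde e_N/p$ belong to $\mathcal H(L')$. They also tend to zero boundedly on $S(K)$. To see this, use the maximum principle on small discs around the zeros of $p$ in $S(K)$, and note that $|p|$ is bounded below on the rest of that strip.

*Step 4: an exact signed solution.* With $M$ and $D$ as in (A1), define
$$c_N=-\frac{p\Delta}{D}\,\operatorname{adj}(M)\,\frac{\tilde e_N}{p}\in\mathcal H(L')^r.$$
Then $Mc_N=-\Delta\tilde e_N$, $c_N(0)=0$, and $c_N\to0$ boundedly on $S(K)$. Put
$$R_{N,x}=\Delta\big(\chi_NP_{N,x}-e^{\theta g_N(x)}\big)+\sum_{j=1}^r1_{C_j}(x)\,c_{N,j},$$
$$h_{N,x}(t)=\mu(t-g_N(x))+\rho_{R_{N,x}}(t).$$
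For fixed $N$, only finitely many functions occur as $x$ varies. On $L$,
$$\hat h_{N,x}=\hat\rho\Big(\Delta\chi_NP_{N,x}+\sum_j1_{C_j}(x)c_{N,j}\Big).$$
It follows that every $h_{N,x}$ has the same mass $\chi_N(0)=1+o(1)$, and that
$$\mathbb E[\boldsymbol\lambda(Z)e^{\theta Y}\hat h_{N,X}(\theta)]=\hat\rho\,(\Delta\tilde e_N+Mc_N)=0\qquad(\theta\in L).\tag{A8}$$

By (A7) and the convergence of $\alpha_{N,l}$ and $c_N$, we have $\max_x|R_{N,x}|\to0$ boundedly on $S(K)$. Choose $\sigma_-,\sigma_+$ with $J\Subset[\sigma_-,\sigma_+]\Subset K$. Then (A5) gives, uniformly in $t$,
$$\max_x|\rho_{R_{N,x}}(t)|\le o(1)\,\min(e^{-\sigma_-t},e^{-\sigma_+t}).\tag{A9}$$

*Step 5: restoring positivity.* Let $T^*$ be a solution on $L$ from Proposition 1, with conditional laws $\nu_x^*$. There are finitely many of these, so some $t_0$ satisfies $\nu_x^*([-t_0,t_0])\ge\frac12$ for every $x$. Define
$$v_N(t)=2\max_x\max_{|u|\le t_0}|\rho_{R_{N,x}}(t+u)|.$$
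Then $v_N*\nu_x^*\ge|\rho_{R_{N,x}}|$ everywhere. By Lemma A2, $v_N$ is at most a constant multiple of $\ell$, so $\hat v_N$ is finite on $L$. By (A9), $\hat v_N\to0$ uniformly on $J$. Therefore
$$\nu_{N,x}=\frac{h_{N,x}+v_N*\nu_x^*}{\chi_N(0)+\hat v_N(0)}$$
is a probability density for every $x$.

Let $T_N$ be a shift with these conditional densities. They are finite in number and have finite transforms on $L$, so $Y+T_N$ has moments on $L$. By (A8),
$$\mathbb E[\boldsymbol\lambda(Z)e^{\theta(Y+T_N)}]=\frac{\hat v_N(\theta)\,\mathbb E[\boldsymbol\lambda(Z)e^{\theta(Y+T^*)}]}{\chi_N(0)+\hat v_N(0)}=0\qquad(\theta\in L).$$
By Lemma A1(a), $T_N$ is a solution on $L$.

*Step 6: the estimates.* Let $\xi_\mu$ be an independent variable with density $\mu$. By (A9) and Step 5, the total variation distance between $(X,T_N)$ and $(X,g_N(X)+\xi_\mu)$ tends to zero. Also, uniformly on $J$,
$$\mathbb Ee^{\theta(Y+T_N)}=(1+o(1))\,\hat\mu(\theta)\,\mathbb Ee^{\theta(Y+g_N(X))}+o(1)\longrightarrow\hat\mu(\theta)\,\mathbb Ee^{\theta(Y+T)}.$$
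Take $g=g_N$ and $T'=T_N$. By Step 2, the upper limits of the three errors in the statement are bounded by a constant times the quantity in (A6). The constant depends only on $\Phi$ and on $\sup_J\mathbb Ee^{\theta(Y+T)}$. Choose $\eta$ small, and then $N$ large. ∎

### A.5. Proofs of Theorem 2 and of Sufficiency in Theorem 1

Choose windows $J_0=J\Subset J_1=K\Subset J_2\Subset\cdots$ with union $I$. Put $T_0=T$ and $\epsilon_n=2^{-n}\epsilon$.

Given a solution $T_{n-1}$ on $J_n$, apply Lemma A6 with the windows $J_{n-1},J_n,J_{n+1}$ and accuracy $\epsilon_n$. Use the test functions in $\Phi$ and, for $n\ge2$, also $\langle t-g_{n-1}(x)\rangle$. This gives a simple $g_n$ and a solution $T_n$ on $J_{n+1}$. For $n\geq 2$,
$$\mathbb E\langle g_n(X)-g_{n-1}(X)\rangle\le\mathbb E\langle T_n-g_n(X)\rangle+\mathbb E\langle T_n-g_{n-1}(X)\rangle\le2\epsilon_n+\epsilon_{n-1}.$$
These bounds are summable. So $g_n(X)$ converges almost surely to a finite limit, which we call $-f(X)$, and $T_n\to-f(X)$ in probability.

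Each $Y+T_n$ is independent of $Z$, and hence so is $Y-f(X)$. For $\theta\in J_m$, Fatou's lemma gives
$$\mathbb Ee^{\theta(Y-f(X))}\le\mathbb Ee^{\theta(Y+T_m)}+\sum_{n>m}\epsilon_n<\infty.$$
Thus $f\in\mathcal F_I$, and the case $m=0$ is the stated moment bound. The bound for $\Phi$ follows by summing the errors and using bounded convergence. This proves Theorem 2.

Under (3), Proposition 1 supplies a solution to which Theorem 2 applies. Hence $\mathcal F_I\ne\varnothing$, which completes the proof of Theorem 1. ∎

### A.6. Proof of Proposition 2

If $\beta$ is constant, then $f_0\in\mathcal F_{\mathbb R}$ and Theorem 1 applies. Otherwise, given $\theta$, choose $z,z'$ with $\theta(\beta(z)-\beta(z'))=|\theta|\delta$. Put
$$Q_z(B)=\mathbb E[e^{\theta(f_0(X)+U_0)}1_B(X)\mid Z=z].$$
Independence and bounded strength give $Q_z\ge Q_{z'}/\Gamma$. For the contrast $\lambda=1_{\{z\}}/\mathbb P(Z=z)-1_{\{z'\}}/\mathbb P(Z=z')$,
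$$\mathbb E[1_B(X)G_\lambda(\theta)]\ge e^{\theta\beta(z')}\big(e^{|\theta|\delta}/\Gamma-1\big)Q_{z'}(B).$$
If $|\theta|\delta>\log\Gamma$, then $G_\lambda(\theta)$ is nonnegative and nonzero. So $\kappa(\theta)\ge\kappa_0(\theta)=1$. ∎

### A.7. Proof of Corollary 2

Necessity follows by applying Theorem 1 to each $P_w$. For sufficiency, we must choose the solutions measurably in $w$.

After a Borel isomorphism, assume that $X$ is real. Let $V$ be its conditional distribution function given $W$, evaluated at $X$. Under $P_w$, the variable $V$ is uniform and determines $X$ almost surely. Let $L^0$ be the Polish space of measurable functions on $[0,1]$ under convergence in measure.

For bounded continuous $\varphi$, the map
$$(w,g)\longmapsto\mathbb E_{P_w}[1_{\{Z=z\}}\varphi(Y-g(V))]$$
is Borel in $w$ and continuous in $g\in L^0$, and hence jointly Borel. Independence is expressed by countably many such maps. Exponential moments at rational points of $I$ are expressed by their monotone limits. So the set of pairs $(w,g)$ that give a valid model for $P_w$ is Borel. By Theorem 1, almost all its sections are nonempty.

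The Jankov–von Neumann theorem [26, Theorem 18.1] gives a universally measurable selection from the nonempty sections of a Borel set. After modification on a null set, the selection $w\mapsto g_w$ is Borel, and so has a jointly Borel version. Take $f(X,W)=g_W(V)$. ∎

### A.8. Proof of Theorem 3

By Theorem 1, (3) holds. Fix windows $J\Subset K$.

(1) For $0<\delta\le1$ and an independent fair sign $\zeta$, the shift $T=-f_0(X)+\delta\zeta$ is a solution. Let $\varphi(x,t)$ be $t+f_0(x)$ truncated to $[-1,1]$. Apply Theorem 2 with $\Phi=\{\varphi,\varphi^2\}$ and $\epsilon=\delta^2/4$, and call the result $f_\delta$.

The truncation of $f_0-f_\delta$ has variance at least $\delta^2-\epsilon-\epsilon^2>0$, and second moment at most $2\delta^2$. So $f_\delta-f_0$ is nonconstant and tends to zero in probability as $\delta\to0$. The exponential moments of $Y-f_\delta(X)$ on $J$ are bounded uniformly in $\delta$. This gives convergence in every $L^p$.

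(2) The set $\mathcal M$ is a closed affine subspace of finite codimension in $L^1$, so simple functions are dense in it. Let $h\in\mathcal M$ be simple, and let $\psi_1,\dots,\psi_m$ be bounded. Proposition 1 gives a solution $T$ on $K$ with $\mathbb E[T\mid X]=-h(X)$.

Apply Theorem 2 to the test functions $\psi_j(x)\max(-c,\min(t,c))$, with $\epsilon\le1$. Its moment bound controls $\mathbb Ef(X)^2$ independently of $c$ and $\epsilon$. Removing the truncation therefore gives
$$|\mathbb E[\psi_j(X)(f(X)-h(X))]|\le\epsilon+C/c,$$
where $C$ does not depend on $c$ or $\epsilon$. The right side can be made arbitrarily small. ∎

### A.9. Proof of Proposition 3

Suppose that $\mathcal F_I\ne\varnothing$, and fix a pair $(\lambda,\theta)$. By (1), $G_\lambda(\theta)\le0$ at some point of the support. Then $G_\lambda(\theta)\le\Lambda\delta$ throughout the cell containing that point. Given the observed treatments, Hoeffding's inequality bounds by $\alpha/m$ the probability that the average in this cell exceeds its threshold. A union bound over the $m$ pairs proves the first claim. The second follows from the law of large numbers in each cell. ∎
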